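\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\providecommand{\keywords}[1]{\par\medskip\noindent\textbf{Keywords:} #1}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Sharp bounds and a consistency criterion for the model-free generalized fiducial upper risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp bounds for the MFGF upper risk}
\institute{}
\maketitle

\begin{abstract}
The model-free generalized fiducial (MFGF) upper risk was shown by \citet{wl2024} to be consistent for convex losses on a bounded interval, and uniformly so if the empirical risk converges uniformly. In this paper, we remove both assumptions and allow any fixed nonconformity score on any sample space. We prove a finite-sample bound on how far the true risk can exceed the upper risk. It holds simultaneously for all measurable losses with values in $[0,1]$, and involves only the observed gap between the upper and empirical risks. Its dependence on this gap is explicit and cannot be improved, and neither can the constant in its exponent. We also prove that, for an arbitrary bounded loss, the upper risk is uniformly consistent if and only if its largest bias tends to zero, and we obtain the optimal order of the uniform error in terms of that bias.
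\keywords{Dempster-Hill procedure; finite-sample validity; truncated variation; uniform spacings; upper prevision.}
\end{abstract}

\section{Introduction}

A statistical decision is usually reached by minimizing an estimate of the expected loss. Because the minimizer depends on the data, the estimate needs to be accurate for all actions at once. This article determines when, and how well, that is achieved by the model-free generalized fiducial (MFGF) upper risk.

The MFGF paradigm of \citet{williams2023} turns the ranks used in conformal prediction \citep{vovk2022} into a belief function for the next observation. \citet{wl2024} proposed to assess an action $\vartheta$ by the resulting upper expectation $\risk_\mu(\vartheta)$ of its loss $\ell(\vartheta,\cdot)$. For data in $[a,b]$, the identity score, and a nonnegative convex loss, their Theorem~1 compares it with the true risk $\risk(\vartheta)$:
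\begin{equation}\label{eq:source}
\prob\{|\risk_\mu(\vartheta)-\risk(\vartheta)|>\epsilon\}\le 2e^{-\frac29 n\epsilon^2/L^2(\vartheta)}\qquad\text{if } n+1\ge 3M_0/\epsilon .
\end{equation}
Here $L(\vartheta):=\sup_y\ell(\vartheta,y)-\inf_y\ell(\vartheta,y)$ and $M_0:=\sup_\vartheta\ell(\vartheta,a)+\sup_\vartheta\ell(\vartheta,b)$. Their Theorem~2 is uniform in $\vartheta$, but assumes that the empirical risk converges uniformly. Both proofs use convexity to keep the upper risk within $O(1/n)$ of the empirical risk.

We require neither convexity nor uniform convergence. Theorem~\ref{thm:main} concerns all measurable $[0,1]$-valued losses at once. It states that if the upper risk exceeds $n/(n+1)$ times the empirical risk by at most $\delta$, then the true risk exceeds the upper risk by at most $\varphi(\delta)+\epsilon$, outside an event of probability at most $e^{-2(n+1)\epsilon^2}$. The function $\varphi$ is explicit, with $\varphi(\delta)\sim\sqrt{2\delta}$ near zero, and Theorem~\ref{thm:sharp} shows that it is optimal at every $\delta$. For convex losses we obtain a version of \eqref{eq:source} that is uniform in $\vartheta$, with leading constant $2$ in place of $2/9$ in the exponent. Theorem~\ref{thm:uniform} then gives a necessary and sufficient condition for uniform consistency.

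Besides \citet{wl2024}, the closest MFGF results are the root-$n$ consistency bounds for members of the credal set in \citet{williams2023}. Decisions based on possibility measures are studied in \citet{martin2026}, and decisions based on conformal prediction in \citet{vovk2018} and \citet{wang2026}; \citet{aldirawi2026} control non-monotone losses over a finite grid of actions. The supremum that we analyze is a relative of the excess mass of \citet{muller1991} and of the higher-order Kuiper metrics of \citet{davies2004}, who calibrate them by simulation. The order $\sqrt{k/n}$ for discrepancies over $k$ intervals is known from Vapnik-Chervonenkis theory \citep{devroye2001}. Our contribution on this point is the exact limit, for $k$ of any growing order, together with a finite-sample bound centered at that limit.

\section{Background on the MFGF upper risk}

Let $Y,Y_1,\dots,Y_n$ be iid with distribution $\prob$ on a measurable space $\cY$, and put $N:=n+1$. Fix a measurable score $s:\cY\to\mathbb R$. It may have been trained on independent data, but we do not treat scores that are refitted to $Y_1,\dots,Y_n$. Write $T_{(1)}\le\dots\le T_{(n)}$ for the ordered values of $T_i:=s(Y_i)$, and $Y_{(1)},\dots,Y_{(n)}$ for the corresponding observations. With $T_{(0)}:=-\infty$ and $T_{(N)}:=\infty$, the MFGF belief function gives mass $1/N$ to each of the focal sets
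\[
A_n(v):=\{y\in\cY : T_{(v-1)}\le s(y)\le T_{(v)}\},\qquad v\in\{1,\dots,N\}.
\]
Thus a tied point belongs to the focal set of every rank that it could receive.

Let $\cF$ be the class of all measurable $f:\cY\to[0,1]$, and set $M_v(f):=\sup_{A_n(v)}f$. The true, empirical, and MFGF upper risks of $f\in\cF$ are
\[
\risk(f):=\E f(Y),\qquad \risk_n(f):=\frac1n\sum_{i=1}^nf(Y_i),\qquad \risk_\mu(f):=\frac1N\sum_{v=1}^NM_v(f).
\]
We write $\vartheta$ for the argument when $f=\ell(\vartheta,\cdot)$. A bounded loss can be rescaled into $\cF$, while an unbounded nonnegative loss has infinite upper risk. The case $\cY=[a,b]$ and $s(y)=y$ is the Dempster-Hill setup \citep{hill1968}. There, for a convex loss, $M_v$ is the larger of the two endpoint values, so $\risk_\mu$ is exactly the quantity in equations (8) and (9) of \citet{wl2024}. As in that paper, suprema are taken to be measurable. No such convention is needed in Theorem~\ref{thm:main} and its corollaries, whose exceptional events lie inside measurable events of the stated probability.

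\begin{definition}[premium and imprecision]
The premium and the imprecision of $f\in\cF$ are the observable quantities
\[
\gamma_n(f):=\risk_\mu(f)-\frac nN\risk_n(f),\qquad w_n(f):=\frac1N\sum_{v=1}^N\Big\{\sup_{A_n(v)}f-\inf_{A_n(v)}f\Big\}.
\]
\end{definition}

For every $k\in\{1,\dots,N\}$,
\begin{equation}\label{eq:premium}
N\gamma_n(f)=M_k+\sum_{v=1}^{k-1}\{M_v-f(Y_{(v)})\}+\sum_{v=k}^{n}\{M_{v+1}-f(Y_{(v)})\},
\end{equation}
and all terms are nonnegative because $Y_{(v)}\in A_n(v)\cap A_n(v+1)$. Hence $N\gamma_n(f)\ge\sup f$. Since $w_n(f)=\risk_\mu(f)+\risk_\mu(1-f)-1$, we also have
\begin{equation}\label{eq:basic}
0\le\risk_\mu(f)-\risk_n(f)\le\gamma_n(f),\qquad \gamma_n(f)+\gamma_n(1-f)=w_n(f)+1/N .
\end{equation}
If $f=g\circ s$, where $g$ has total variation at most $V$ on an interval containing $s(\cY)$, then $w_n(f)\le V/N$.

It will be convenient to place the scores on a uniform scale. Let $F$ be the distribution function of $T:=s(Y)$, and given $Y$ draw $U$ uniformly from $[F(T-),F(T)]$. Then $U$ is uniform on $(0,1)$ \citep{ruschendorf2009}. Define $U_1,\dots,U_n$ in the same way, independently, and use them to order tied observations. Set $U_{(0)}:=0$ and $U_{(N)}:=1$, and let $D_v$ be the length of $I_v:=(U_{(v-1)},U_{(v)})$. Since $U\in I_v$ implies $Y\in A_n(v)$,
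\begin{equation}\label{eq:darboux}
\risk(f)\le\sum_{v=1}^ND_vM_v(f)\qquad\text{for all } f\in\cF .
\end{equation}
The vector $D$ is distributed as $X/\Sigma$, where $X_1,\dots,X_N$ are iid standard exponential and $\Sigma:=\sum_vX_v$; moreover, $X/\Sigma$ is independent of $\Sigma$ \citep{pyke1965}.

\section{Decision theory without convexity}

The upper risk replaces the unobserved weights $D_v$ in \eqref{eq:darboux} by $1/N$. A loss can exploit this replacement only if its suprema $M_v$ rise and fall with the spacings, and every rise is recorded in the premium. To be precise, define the total ascent of $m\in[0,1]^N$ by
\[
J(m):=m_1+\sum_{v=1}^n(m_{v+1}-m_v)^+ .
\]
Taking $k=1$ in \eqref{eq:premium} and using $f(Y_{(v)})\le M_v$ gives
\begin{equation}\label{eq:ascent}
J\{M(f)\}\le N\gamma_n(f).
\end{equation}
For $h\ge0$ and $x\in\mathbb R^N$, let
\begin{equation}\label{eq:Gamma}
\Gamma_h(x):=\max_{m\in[0,1]^N}\Big\{\sum_{v=1}^Nm_v(x_v-1)-hJ(m)\Big\},\qquad G_h:=\frac{\Gamma_h(ND)}{N}\ge0 .
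\end{equation}
By \eqref{eq:darboux} and \eqref{eq:ascent},
\begin{equation}\label{eq:master}
\risk(f)\le\risk_\mu(f)+h\gamma_n(f)+G_h\qquad\text{for all } f\in\cF .
\end{equation}
The distribution of $G_h$ depends only on $h$ and $n$, and it is governed by the following functions.

\begin{definition}[error profile]
For $x\ge0$, let $W(x)$ be the expected number of iid uniform$(0,1)$ variables needed for their sum to exceed $x$, and let $W(x):=0$ for $x<0$. The error profile is
\[
\varphi(\delta):=\min_{h\ge0}\Big\{h\delta+\frac1{W(h+1)}\Big\},\qquad\delta>0 .
\]
\end{definition}

Conditioning on the first summand gives $W(x)=1+\int_{x-1}^xW(t)\,dt$ for $x\ge0$. Thus $W(0)=1$ and $\{e^{-x}W(x)\}'=-e^{-x}W(x-1)$ for almost every $x>0$, which has the classical solution
\begin{equation}\label{eq:W}
W(x)=\sum_{k=0}^{\lfloor x\rfloor}\frac{(k-x)^k}{k!}\,e^{x-k}.
\end{equation}
Wald's identity gives $2x<W(x)\le2x+2$. Optimizing over $h$ with these bounds yields
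\begin{equation}\label{eq:phi}
\sqrt{2\delta}-2\delta\le\varphi(\delta)\le\sqrt{2\delta}-\delta\qquad\text{for }\delta\le1/2 .
\end{equation}
Considering $h\ge\delta^{-1/2}$ and $h<\delta^{-1/2}$ separately also shows that $\varphi(\delta)\ge\sqrt\delta/6$ for $\delta\le1$.

\subsection{Penalized sums of spacings}

The quantity $\Gamma_h(X)$ is the upward truncated variation of a random walk. Its evaluation by dynamic programming and its connection with two-sided reflection are known ideas \citep{csuros2004,lochowski2013}, and its growth rate is the overflow rate of a finite dam \citep[see][for such rates]{asmussen2007}. We derive the finite-sample statement that we need.

\begin{lemma}[mean of the penalized sum]\label{lem:mean}
For every $h\ge0$,
\[
\frac N{W(h+1)}-h\le\E\Gamma_h(X)\le\frac N{W(h+1)} .
\]
Moreover, $\E G_h\le1/W(h+1)$ and $\E|G_h-1/W(h+1)|\le h/N+2/\sqrt N$.
\end{lemma}

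\begin{proof}
Both terms in the objective of \eqref{eq:Gamma} are averages over $t\in(0,1)$ of their values at the vector $(1\{m_v>t\})_v$. We may therefore maximize over $m\in\{0,1\}^N$, where $J$ counts the runs of ones. Put $\xi_v:=X_v-1$, and let $\Gamma^{(k)}$ be the maximum for the first $k$ coordinates, with $\Gamma^{(0)}:=0$. Either $m_k=0$ or a run ends at $k$, so
\[
\Gamma^{(k)}=\max\Big[\Gamma^{(k-1)},\ \max_{0\le j<k}\{\Gamma^{(j)}+\xi_{j+1}+\dots+\xi_k\}-h\Big].
\]
Define $q_k:=\max_{0\le j\le k}\{\Gamma^{(j)}+\xi_{j+1}+\dots+\xi_k\}-\Gamma^{(k)}$. Then $q_0=0$ and
\begin{equation}\label{eq:reflect}
\Gamma^{(k)}=\Gamma^{(k-1)}+(q_{k-1}+\xi_k-h)^+,\qquad q_k=\min\{(q_{k-1}+\xi_k)^+,h\}.
\end{equation}

Let $p(t):=W(t)/W(h+1)$ for $t\le h$ and $p(t):=1$ for $t>h$, and let $H(z):=\int_0^zp(t)\,dt$. For $q\in[0,h]$, the differential equation for $W$ gives
\[
\int_{q-1}^hW(t)e^{-t}\,dt=e^{1-q}W(q)-e^{-h}W(h+1),
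\]
and so
\[
\E p(q+\xi_1)=e^{q-1}\Big\{\frac1{W(h+1)}\int_{q-1}^hW(t)e^{-t}\,dt+e^{-h}\Big\}=p(q).
\]
Integrating in $q$ shows that $\E H(q+\xi_1)=H(q)+\E H(\xi_1)$ on $[0,h]$, where
\[
\E H(\xi_1)=\int_0^\infty p(t)e^{-t-1}\,dt=\E p(\xi_1)=p(0)=\frac1{W(h+1)} .
\]
By \eqref{eq:reflect}, $\Gamma^{(k)}+H(q_k)=\Gamma^{(k-1)}+H(q_{k-1}+\xi_k)$. Hence $\E\Gamma_h(X)+\E H(q_N)=N/W(h+1)$, and the first claim follows from $0\le H(q_N)\le h$.

Now take $D=X/\Sigma$, so that $\E(X\mid D)=ND$. As $\Gamma_h$ is convex, Jensen's inequality gives the bound on $\E G_h$. As $\Gamma_h$ is 1-Lipschitz in each coordinate, $\E|\Gamma_h(X)-\Gamma_h(ND)|\le\E|\Sigma-N|\le\sqrt N$. For the same reason, the Efron-Stein inequality \citep{blm2013} gives $\mathrm{var}\{\Gamma_h(X)\}\le\sum_v\mathrm{var}(X_v)=N$. The last claim follows by the triangle inequality. $\hfill\square$
\end{proof}

Linear functions of a Dirichlet vector are known to be sub-Gaussian \citep{marchal2017}. We need such a bound for the maximum $G_h$, with Hoeffding's constant.

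\begin{lemma}[concentration of the penalized sum]\label{lem:tail}
For every $h\ge0$ and $\epsilon>0$,
\[
\prob\{G_h>1/W(h+1)+\epsilon\}\le e^{-2N\epsilon^2}.
\]
\end{lemma}

\begin{proof}
Fix $\lambda>0$ and put $c:=1-\lambda/(e^\lambda-1)$. Then $0<c<\min\{1,\lambda\}$ and $1-c+\lambda=e^\lambda(1-c)$. We first show that every Lipschitz function $\psi$ on $[0,\infty)$ with $c-\lambda\le\psi'\le c$ satisfies
\begin{equation}\label{eq:onestep}
\log\E e^{\psi(X_1)}-\E\psi(X_1)\le\lambda^2/8 .
\end{equation}
Let $A(x):=\E e^{\psi(x+X_1)-\psi(x)}$ and $B(x):=\E\psi(x+X_1)-\psi(x)$. The slope bounds imply that $B$ is bounded and that $u:=1/A$ takes values in $[1-c,1-c+\lambda]$. Both $A$ and $B$ are locally absolutely continuous, with $A'=(1-\psi')A-1$ and $B'=B-\psi'$ almost everywhere. The bounded function $\Phi:=\log A-B$ therefore satisfies $\Phi'=\Phi-(u-1-\log u)$, whence
\[
\Phi(0)=\int_0^\infty e^{-x}\{u(x)-1-\log u(x)\}\,dx\le-c-\log(1-c).
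\]
The inequality holds because $u-1-\log u$ is convex and equals $-c-\log(1-c)$ at both ends of the range of $u$. With $\pi:=c/\lambda\in(0,1)$, this common value equals $\log(1-\pi+\pi e^\lambda)-\pi\lambda$. That is the cumulant generating function of a centered Bernoulli variable, and it is at most $\lambda^2/8$ by Hoeffding's lemma \citep{blm2013}. This proves \eqref{eq:onestep}.

Next, let $\Psi(x):=\lambda\Gamma_h(x)-(\lambda-c)\sum_v(x_v-1)$. This function is convex, and its slopes in each coordinate lie in $[c-\lambda,c]$. The slope bounds persist when other coordinates are integrated out. With $D=X/\Sigma$, Jensen's inequality and $N$ successive applications of \eqref{eq:onestep} give
\[
\E e^{\lambda NG_h}=\E e^{\Psi(ND)}\le\E e^{\Psi(X)}\le e^{\E\Psi(X)+N\lambda^2/8}.
\]
By Lemma~\ref{lem:mean}, $\E\Psi(X)=\lambda\E\Gamma_h(X)\le\lambda N/W(h+1)$. Markov's inequality with $\lambda=4\epsilon$ completes the proof. $\hfill\square$
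\end{proof}

\subsection{A finite-sample bound for all losses}

Consider the largest underestimate of the true risk among all losses whose observed premium is at most $\delta$:
\[
Z_n(\delta):=\sup\{\risk(f)-\risk_\mu(f) : f\in\cF,\ \gamma_n(f)\le\delta\}.
\]

\begin{theorem}[simultaneous bound for the MFGF upper risk]\label{thm:main}
For every distribution $\prob$, every score $s$, every $n\ge1$, and all $\delta,\epsilon>0$,
\[
\prob\{Z_n(\delta)>\varphi(\delta)+\epsilon\}\le e^{-2(n+1)\epsilon^2}.
\]
\end{theorem}

\begin{proof}
Choose $h$ to attain the minimum defining $\varphi(\delta)$. By \eqref{eq:master}, $Z_n(\delta)\le h\delta+G_h=\varphi(\delta)+G_h-1/W(h+1)$. Now apply Lemma~\ref{lem:tail}. $\hfill\square$
\end{proof}

The level $\delta$ need not be chosen in advance. The next statement is a finite-sample guarantee for any action, and even any loss function, selected after seeing the data.

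\begin{corollary}[observable risk bound]
Let $\alpha\in(0,1)$. With probability at least $1-\alpha$, every $f\in\cF$ satisfies
\[
\risk(f)\le\risk_\mu(f)+\varphi(k/N)+\sqrt{\frac{\log\{k(k+1)/\alpha\}}{2N}},\qquad k:=\max\{1,\lceil N\gamma_n(f)\rceil\}.
\]
\end{corollary}

\begin{proof}
For each $k\ge1$, apply Theorem~\ref{thm:main} with $\delta=k/N$ and exceptional probability $\alpha/\{k(k+1)\}$. These probabilities sum to $\alpha$. $\hfill\square$
\end{proof}

\begin{corollary}[uniform bound in the Dempster-Hill setup]\label{cor:convex}
Let $\cY=[a,b]$ and $s(y)=y$. Suppose that each $\ell(\vartheta,\cdot)$ is bounded and nonconstant, with total variation at most $VL(\vartheta)$. Then for every $n\ge1$ and $\epsilon>0$,
\[
\prob\Bigg\{\sup_{\vartheta\in\Theta}\frac{|\risk_\mu(\vartheta)-\risk(\vartheta)|}{L(\vartheta)}>\sqrt{\frac{2V}{n+1}}+\epsilon\Bigg\}\le e^{-2(n+1)\epsilon^2}.
\]
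For convex losses, and for bounded quasi-convex losses, one may take $V=2$.
\end{corollary}

\begin{proof}
Put $\delta:=V/N$. If $\delta>1/2$ the event is empty, so assume $\delta\le1/2$. Rescale $\ell(\vartheta,\cdot)$ to a function $f$ with infimum 0 and supremum 1. Then $w_n(f)\le\delta$. The premiums of $f$ and $1-f$ are both at least $1/N$, so by \eqref{eq:basic} both are at most $\delta$. Hence $\risk(f)-\risk_\mu(f)\le Z_n(\delta)$ and
\[
\risk_\mu(f)-\risk(f)=w_n(f)+\risk(1-f)-\risk_\mu(1-f)\le\delta+Z_n(\delta).
\]
Theorem~\ref{thm:main} and \eqref{eq:phi} give the bound. Finally, the values of a quasi-convex function along any finite increasing sequence first fall and then rise, so its variation is at most twice its range. $\hfill\square$
\end{proof}

Corollary~\ref{cor:convex} covers the setting of both theorems of \citet{wl2024}. It needs no uniform convergence property, no minimum sample size, and no finiteness of $M_0$. We next show that neither the function $\varphi$ nor the constant 2 in Theorem~\ref{thm:main} can be improved.

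\begin{theorem}[optimality of the simultaneous bound]\label{thm:sharp}
Assume that $s(Y)$ has a continuous distribution. Then the distribution of $Z_n(\delta)$ depends only on $n$ and $\delta$. For every sequence $\delta_n\in(0,1]$ with $n\delta_n\to\infty$, including every constant sequence,
\[
\E\Big|\frac{Z_n(\delta_n)}{\varphi(\delta_n)}-1\Big|\to0 .
\]
Moreover, Theorem~\ref{thm:main} becomes false if the constant 2 in its exponent is increased.
\end{theorem}

\begin{proof}
Almost surely, each set $\{T_{(v-1)}<s<T_{(v)}\}$ has probability $D_v>0$. Given $m\in[0,1]^N$, let $f_m$ equal $m_v$ on this set, and $\min\{m_v,m_{v+1}\}$ on $\{s=T_{(v)}\}$. Then $M(f_m)=m$, and $f_m$ attains equality in both \eqref{eq:darboux} and \eqref{eq:ascent}. Consequently
\begin{equation}\label{eq:dual}
Z_n(\delta)=\max_{m\in[0,1]^N:\,J(m)\le N\delta}\ \sum_{v=1}^Nm_v(D_v-1/N)=\inf_{h\ge0}\{h\delta+G_h\}.
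\end{equation}
The second equality is Lagrangian duality, which applies because $J$ is convex and $J(0)<N\delta$. This proves the first claim.

Write $\varphi=\varphi(\delta)$ with $\delta\le1$. Fix an integer $K\ge1$, and set $h_j:=j\varphi/(K\delta)$ for $0\le j\le K$. If $h\ge h_K$, then $h\delta+G_h\ge\varphi$. If $h_{j-1}\le h\le h_j$, then, since $G_h$ is nonincreasing in $h$,
\[
h\delta+G_h\ge h_j\delta-\varphi/K+G_{h_j}\ge\varphi-\varphi/K-|G_{h_j}-1/W(h_j+1)| .
\]
By \eqref{eq:dual} and Lemma~\ref{lem:mean},
\[
\E\{\varphi-Z_n(\delta)\}^+\le\frac\varphi K+\frac{K\varphi}{N\delta}+\frac{2K}{\sqrt N}.
\]
Integrating the bound of Theorem~\ref{thm:main} gives $\E\{Z_n(\delta)-\varphi\}^+\le1/\sqrt N$. Since $\varphi\ge\sqrt\delta/6$,
\[
\E|Z_n(\delta)/\varphi-1|\le\frac1K+\frac K{N\delta}+\frac{6(2K+1)}{\sqrt{N\delta}} .
\]
Take $\delta=\delta_n$, let $n\to\infty$, and then let $K\to\infty$.

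For the last claim, let $f:=1\{s>t\}$, where $F(t)=1/2$. Taking $k=N$ in \eqref{eq:premium} gives $\gamma_n(f)\le1/N$, so $Z_n(1/N)\ge1/2-\risk_n(f)-1/N$. As $\varphi(1/N)\to0$, Cram\'er's theorem for a fair coin shows that, for $0<\epsilon<1/2$,
\[
\liminf_{n\to\infty}\frac1N\log\prob\{Z_n(1/N)>\varphi(1/N)+\epsilon\}\ge-\sum_{\pm}(\tfrac12\pm\epsilon)\log(1\pm2\epsilon).
\]
The right side is $-2\epsilon^2+O(\epsilon^4)$ as $\epsilon\to0$. $\hfill\square$
\end{proof}

\subsection{Pointwise and uniform consistency}

We now fix the decision problem. For a single loss, the standard bounded differences argument shows that the only obstacle to consistency is the bias $\E\risk_\mu(f)-\risk(f)$. By \eqref{eq:basic}, this bias lies between 0 and $\E\gamma_n(f)$.

\begin{proposition}[pointwise concentration]\label{prop:point}
For every $f\in\cF$ and $\epsilon>0$,
\[
\prob\{|\risk_\mu(f)-\E\risk_\mu(f)|>\epsilon\}\le2e^{-2N\epsilon^2}.
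\]
\end{proposition}

\begin{proof}
Inserting a point into a sample of size $n-1$ replaces one focal set by two sets with the same union. This increases the sum of the suprema by the smaller of the two new suprema, a number in $[0,1]$. Replacing one observation therefore changes $\risk_\mu(f)$ by at most $1/N$. For a function of $n$ independent variables with this property, McDiarmid's inequality \citep{blm2013} gives the bound $2e^{-2N^2\epsilon^2/n}$. $\hfill\square$
\end{proof}

Under the conditions of \eqref{eq:source} the bias is at most $M_0/N\le\epsilon/3$, so Proposition~\ref{prop:point} recovers \eqref{eq:source} with $8/9$ in place of $2/9$. Less obviously, the bias also controls the fluctuations uniformly over an arbitrary set of actions. The empirical risk, which is always unbiased, has no such property. For a loss with $\ell(\vartheta,\cdot)\in\cF$ for every $\vartheta\in\Theta$, define
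\[
S_n:=\sup_{\vartheta}|\risk_\mu(\vartheta)-\risk(\vartheta)|,\qquad \beta_n:=\sup_\vartheta\{\E\risk_\mu(\vartheta)-\risk(\vartheta)\},
\]
and
\[
\tau(r):=\sup_\vartheta\E\Big[\sup_{y:\,|s(y)-s(Y)|<r}\ell(\vartheta,y)-\ell(\vartheta,Y)\Big].
\]
The condition $\tau(r)\to0$ is a one-sided analogue of the condition of \citet{bt1967} for uniformity in weak convergence. The proof below borrows the device of a second sample from \citet{vc1971}.

\begin{theorem}[characterization of uniform consistency]\label{thm:uniform}
For every distribution, score, and loss as above, every $n\ge1$, and every $\epsilon>0$,
\[
\beta_n\le\E S_n\le4\sqrt{\beta_n+\frac1{n+1}},\qquad\prob\{|S_n-\E S_n|>\epsilon\}\le2e^{-2(n+1)\epsilon^2}.
\]
In particular, the following are equivalent: (i) $S_n\to0$ in probability; (ii) $S_n\to0$ almost surely; (iii) $\beta_n\to0$. If $s(Y)$ has a continuous distribution, they are also equivalent to (iv) $\tau(r)\to0$ as $r\downarrow0$.
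\end{theorem}

\begin{proof}
The lower bound on $\E S_n$ is immediate. The tail bound follows as in Proposition~\ref{prop:point}, because replacing one observation changes $S_n$ by at most $1/N$. For the upper bound, put $\eta:=\beta_n+1/N$ and fix $f=\ell(\vartheta,\cdot)$. Then
\[
\E\gamma_n(f)=\E\risk_\mu(f)-\risk(f)+\risk(f)/N\le\eta .
\]

We begin by bounding the slack in \eqref{eq:darboux}, namely $\zeta:=\sum_vD_vM_v(f)-\risk(f)\ge0$. Insert $(Y,U)$ into an independent sample of size $j$. Let $M^-$ and $M^+$ be the suprema of $f$ over the two focal sets adjacent to $Y$, and put $\rho_j^\pm:=\E\{M^\pm-f(Y)\}$. Further points can only shrink these two sets, so $\rho_j^\pm$ is nonincreasing in $j$. By exchangeability and \eqref{eq:premium} with $k=1$ and $k=N$,
\begin{equation}\label{eq:rho}
N\E\gamma_n(f)=\E M_1+n\rho^+_{n-1}=\E M_N+n\rho^-_{n-1}.
\end{equation}
When $j=n$ and $U\in I_v$, we have $M_v=\max\{M^-,M^+\}$ and $M^\pm\ge f(Y)$. Therefore, for $n\ge2$,
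\begin{equation}\label{eq:zeta}
\E\zeta=\E[\max\{M^-,M^+\}-f(Y)]\le\rho_n^-+\rho_n^+\le2N\eta/n\le3\eta .
\end{equation}

Since $S_n\le1$, we may assume that $\eta<1/16$, which forces $n\ge2$. Set $t:=1/(2\sqrt\eta)>2$ and $h:=t-1$. Draw a second, independent sample of size $n$, and mark its quantities with primes, writing $\gamma'$ for its premium of $f$. Let $g$ be the step function equal to $M'_j(f)$ on $I'_j$. Holding both samples fixed, define
\[
m_v:=\E\{g(U)\mid U\in I_v\},\qquad\bar f_v:=\E\{f(Y)\mid U\in I_v\}.
\]
Then $\bar f_v\le\min\{m_v,M_v\}$, while $\sum_vD_v\bar f_v=\risk(f)$ and $\sum_vD_vm_v=\risk(f)+\zeta'$.

The vector $m$ is an average of vectors $(g(u_1),\dots,g(u_N))$ with $u_1<\dots<u_N$, each of which has total ascent at most $J(M')$. By convexity of $J$ and \eqref{eq:ascent}, $J(m)\le N\gamma'$. Also, $J(1-m)=1-m_1-m_N+J(m)\le1+N\gamma'$. Applying \eqref{eq:Gamma} to $m$ and to $1-m$ gives
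\begin{equation}\label{eq:twosided}
-h\gamma'-G_h\le\frac1N\sum_{v}m_v-\risk(f)-\zeta'\le h(\gamma'+1/N)+G_h .
\end{equation}

We now bound $\risk_\mu(f)$ from above. The set $A_n(v)$ is covered by those $A_n'(j)$ for which $I_j'$ meets $I_v$. Thus $M_v$ is at most $m_v$ plus the oscillation of $g$ on $I_v$. These oscillations sum to at most $\sum_j|M'_{j+1}-M'_j|\le2J(M')\le2N\gamma'$. By \eqref{eq:twosided},
\begin{equation}\label{eq:above}
\risk_\mu(f)-\risk(f)\le\zeta'+2\gamma'+h(\gamma'+1/N)+G_h .
\end{equation}
For a bound from below, let $Q:=N^{-1}\sum_v(1-tND_v)^+$. Multiply the inequality $1\le tND_v+(1-tND_v)^+$ by $m_v-\bar f_v\in[0,1]$ and average over $v$. This gives $N^{-1}\sum_v(m_v-\bar f_v)\le t\zeta'+Q$. Since $\risk_\mu(f)\ge N^{-1}\sum_v\bar f_v$, \eqref{eq:twosided} yields
\begin{equation}\label{eq:below}
\risk(f)-\risk_\mu(f)\le h(\zeta'+\gamma')+G_h+Q .
\end{equation}

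Average \eqref{eq:above} and \eqref{eq:below} over the second sample only, using \eqref{eq:zeta}. The resulting bounds no longer depend on $\vartheta$, and so
\[
S_n\le\max\{2t+3,\,4h\}\,\eta+G_h+Q\le4t\eta+G_h+Q .
\]
By Lemma~\ref{lem:mean}, $\E G_h\le1/W(t)\le1/(2t)$. Each $D_v$ has density at most $n$, so $\E Q\le1/(2t)$ as well. Hence $\E S_n\le4t\eta+1/t=4\sqrt\eta$. The equivalence of (i), (ii), and (iii) follows from $S_n\le1$ and the Borel-Cantelli lemma.

Finally, suppose that $T=s(Y)$ has a continuous distribution. By \eqref{eq:basic} and \eqref{eq:rho},
\[
\beta_n\le1/N+\tau(r)+\prob\{T_i\notin(T,T+r)\text{ for all } i<n\}.
\]
The last term tends to zero for each $r>0$, because $F(T+r)>F(T)$ almost surely. Thus (iv) implies (iii). Conversely, if $|T_i-T|\ge r$ for all $i\le n$, then the focal set containing $Y$ contains $\{y:|s(y)-T|<r\}$. By \eqref{eq:zeta}, for $n\ge2$,
\[
\tau(r)\le3(\beta_n+1/N)+n\prob\{|T_1-T|<r\}.
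\]
Letting $r\downarrow0$ and then $n\to\infty$ shows that (iii) implies (iv). $\hfill\square$
\end{proof}

The upper bound on $\E S_n$ is optimal up to the factor 4. To see this, let $s(Y)$ be continuous, and take as losses all $g\circ s\in\cF$ for which $g$ has variation at most $2k$. Then $\beta_n\le(2k+1)/N$ by \eqref{eq:basic}. This class contains every function $f_m$ with $J(m)\le k$ from the proof of Theorem~\ref{thm:sharp}, so $S_n\ge Z_n(k/N)$. If $k\to\infty$ and $k/n\to0$, that theorem and \eqref{eq:phi} give $\E S_n\ge\{1-o(1)\}\sqrt{\beta_n+1/N}$.

For a single loss in the Dempster-Hill setup with continuous data, condition (iv) says that the loss is upper semicontinuous at $\prob$-almost every point. This is therefore the exact condition for pointwise consistency. Uniform convergence of the empirical risk, by contrast, is in general neither sufficient nor necessary for consistency of the upper risk. Indeed, let $Y$ be uniform on $[0,1]$. The indicator of the rationals has $\risk_n=\risk=0$ but $\risk_\mu=1$ almost surely. The indicators of cofinite sets have $S_n=0$ almost surely, although $\sup_\vartheta|\risk_n(\vartheta)-\risk(\vartheta)|=1$.

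\section{Numerical illustration}

The error profile can be evaluated without simulation. By Lemma~\ref{lem:mean}, $h\mapsto1/W(h+1)$ is a limit of the convex functions $\E\Gamma_h(X)/N$, and so is convex. A given $h$ therefore attains the minimum defining $\varphi(\delta)$ at
\[
\delta=\frac{W(h+1)-W(h)}{W^2(h+1)} .
\]
Table~\ref{tab} lists values obtained in this way from \eqref{eq:W}. For $\delta\ge(e-1)/e^2$ the profile is constant and equal to $1/e$.

\begin{table}[h]
\centering
\caption{The error profile and its upper bound from \eqref{eq:phi}.}\label{tab}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
$h$ & 3 & 2 & 1 & 0\\
\hline
$\delta$ & 0.0266 & 0.0449 & 0.0895 & 0.2325\\
$\varphi(\delta)$ & 0.1953 & 0.2398 & 0.3036 & 0.3679\\
$\sqrt{2\delta}-\delta$ & 0.2041 & 0.2548 & 0.3336 & 0.4494\\
\hline
\end{tabular}
\end{table}

To compare sample sizes, consider the example of \citet{wl2024}, with data in $[-3,3]$ and $\ell(\vartheta,y)=(y-\vartheta)^2$. Suppose that $|\risk_\mu(\vartheta)-\risk(\vartheta)|\le0.1L(\vartheta)$ is required with probability $0.95$. For a single $\vartheta$, the bound \eqref{eq:source} needs $n\ge1660$. Proposition~\ref{prop:point}, with the bias bound $2L(\vartheta)/N$, needs $n\ge222$. Corollary~\ref{cor:convex} gives the same accuracy for all $\vartheta\in\mathbb R$ simultaneously once $n\ge1039$. Neither of the earlier theorems applies to this action space, because $M_0=\infty$.

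\end{document}
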